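# HOW MANY TOKENS IDENTIFY AN ATTENTION LAYER?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-head attention layer is determined by its outputs on all real inputs of length three, up to the merging of heads that share a query–key form. A language model, however, reads words over a finite vocabulary. We show that the same conclusion holds on the three-token words over almost every vocabulary of size
$$\Big(4H+\sqrt{d\log_2(32H)+24H^2}\Big)^2$$
or more, where $d$ is the width and $H$ the number of heads. One vocabulary serves all weights simultaneously, including degenerate weights and weights chosen after the vocabulary. The size is asymptotically optimal, including its leading constant, when $H\to\infty$ with $H=O(\sqrt d)$: no vocabulary of $(d-1)\lfloor\log_2 2H\rfloor$ tokens suffices, even with words of every length. The theorem also covers rotary embeddings and attention sinks when the query and key factors have full rank.

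## 1 Introduction

A statement about an attention head describes a computation only if the computation determines that head. Theorem 4.1 of Anonymous (2027) settles this for a layer that can be evaluated on arbitrary real vectors. Inputs of length three determine the measure $\mu_\theta$ that attaches to each query–key form the sum of its value–output maps, and no input reveals more. The proof needs an open set of inputs, and its authors note that fewer inputs may determine less. The first layer of a language model sees only finitely many token vectors. We ask how many are needed for the theorem to remain true.

**The order of the quantifiers.** Embeddings and attention weights are trained together, so the weights cannot be assumed generic relative to the vocabulary. We therefore fix the vocabulary first and require it to separate every pair of layers.

**Contributions.**

- **Identifiability from three-token words** (Section 4.1). For almost every vocabulary of size $d\log_2(32H)+O(H\sqrt{d\log 2H}+H^2)$, the last output on words of length three determines $\mu_\theta$ (Theorem 4.1). This implies the theorem of Anonymous (2027). It keeps the same input length and, like that theorem, assumes nothing about the weights.
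- **Rotary embeddings and sinks** (Section 4.1). The same bound holds for these layers when the query and key factors have full rank. Restricting to the vocabulary creates no new symmetry (Corollary 4.2).
- **The optimal vocabulary size** (Section 4.2). The smallest sufficient size is $(1+o(1))\,d\log_2H$ when $H\to\infty$ with $H=O(\sqrt d)$. For unrestricted $H$, a term polynomial in $H$ is unavoidable at length three.

Section 3 gives the definitions, Section 4 the results, and Appendix A the proofs.

## 2 Related Work

**Identifiability of attention.** Tran et al. (2025) proved that heads with distinct forms are independent, and Tran et al. (2026) determined the symmetries of a rotary layer. That length three suffices without positions is due to Kim & Kim (2026) and Anonymous (2027). Konda (2026) identifies entire LLaMA-style decoders on soft tokens, and states that his theorems do not cover hard tokens. All these results use a continuum of inputs. We share with the last two papers the idea of isolating a head at a zero of its softmax denominator. Konda applies it, as we do, to a head that sees three positions.

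**Finitely many inputs.** Finite-witness arguments use a number of independent random inputs proportional to the number of parameters (Sontag, 2002; Amir et al., 2023). Sarangi et al. (2026) apply them to attention and also give $O(dH)$ structured probes of varying length. Kim & Kim (2026) recover a layer from $O(Hd^2)$ chosen queries of length up to $2H+1$. In these works the token vectors are drawn or designed for the experiment. Chen et al. (2026) numerically extract small randomly initialized decoders from long token-ID queries, and note that a discrete domain may allow further equivalences.

**Point sets and their projections.** Each query token sees one projection of $\mu_\theta$. Recovering a finite set from its projections is studied by Matoušek et al. (2008), Dym et al. (2025) and Lester & Sørensen (2026). Our main lower bound transfers the cube construction of the first two papers to attention. We claim no new result on the projection problem itself. Our main difficulty comes before it: three-token words give only finitely many sums over the heads, from which a projection must first be identified.

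**Tools.** We use derivations compatible with the exponential (Wilkie, 2008; Kirby, 2010). Lemma A.3(a) is a form of the discrete Brascamp–Lieb inequality, and the induction on tight subspaces comes from Bennett et al. (2010) and Christ et al. (2013). The passage from lines to points in Lemma A.3(b) resembles a reduction of Dvir & Shpilka (2007). Lemma A.6 adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), with transcendence degree in place of entropy.

## 3 Preliminaries

**Attention layers.** Vectors are rows. Head $h$ has factors $W_h^Q,W_h^K\in\mathbb R^{d\times d_k}$, a value–output map $N_h=W_h^VW_h^O$, and a sink logit $s_h\in[-\infty,\infty)$, where $-\infty$ means no sink. Let $R\in O(d_k)$ be the rotation applied per position, and put
$$M_h(\Delta)=W_h^QR^\Delta(W_h^K)^\top/\sqrt{d_k},\qquad \Delta\in\mathbb Z .$$
On the input $(x_1,\dots,x_n)$, the output at position $i$ is
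$$\sum_h\frac{\sum_j \exp\big(x_iM_h(i-j)x_j^\top\big)\,x_jN_h}{e^{s_h}+\sum_j\exp\big(x_iM_h(i-j)x_j^\top\big)}. \tag{1}$$
Here $j\le i$ for causal attention and $j\le n$ for bidirectional attention. Layers being compared use the same mask.

A layer is *plain* if $R=I$ and it has no sinks. This is the setting of Theorem 4.1 of Anonymous (2027). A layer is *admissible* if it is plain, with arbitrary weights, or if all its $W_h^Q,W_h^K$ have rank $d_k\ge1$. Heads may share factors, so grouped-query attention is included.

The *type* of head $h$ is $\tau_h=(M_h(\cdot),s_h)$, and
$$\mu_\theta=\sum_h\delta_{\tau_h}N_h .$$
For a plain layer, a type is just a query–key form and $\mu_\theta$ is the measure of Anonymous (2027).

**Proposition 3.1** (Two offsets determine a form). *The function (1) depends only on $\mu_\theta$. Among heads of admissible layers, the pair $(M(1),M(2))$ determines the sequence $M(\cdot)$, and for every $q\in\mathbb R^d$ we have $qM(1)=0$ if and only if $qM(2)=0$.*

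**Vocabularies.** A *vocabulary* of size $V$ is a list $S$ of $V$ tokens in $\mathbb R^d$. "Almost every" refers to Lebesgue measure on $\mathbb R^{Vd}$. Two layers *agree on $S^3$* if their outputs at the last position coincide on every word $(x,y,q)$ with $x,y,q\in S$.

## 4 Contributions

### 4.1 Three-token words over a small vocabulary determine $\mu_\theta$

**Theorem 4.1** (Identifiability on a finite vocabulary). *Let $d,H\ge1$ and*
$$V\ \ge\ V_0(d,H):=\Big(4H+\sqrt{d\log_2(32H)+24H^2}\Big)^2 .$$
*Almost every vocabulary $S$ of size $V$ has the following property. For all admissible layers $\theta,\theta'$ with at most $H$ heads each, whose head dimensions and rotations may differ, these statements are equivalent:*

*(i) $\theta$ and $\theta'$ agree on $S^3$;*

*(ii) they have the same outputs on all real inputs of all lengths;*

*(iii) $\mu_\theta=\mu_{\theta'}$.*

**Proof idea (Appendices A.2–A.5).** Fix the query token $q$. The difference of the outputs on $(x,y,q)$ is a sum of fractions with denominators $1+X_h+Y_h$, where $X_h$ depends on $x$ and $Y_h$ on $y$. We want to move to a zero of one denominator, but a finite vocabulary allows no analytic continuation. We use a field embedding that sends $Y_h$ to $-1-X_h$ instead.

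This requires two facts. First, the numbers attached to $x$ must be algebraically independent of those attached to $y$ over some base field. We arrange this by adjoining the numbers of at most $\sqrt V$ tokens to the base field. Second, no other denominator may vanish together with the chosen one. The weights can force such coincidences, but an entropy inequality shows that some head avoids them on all but about $d\log_2H$ tokens.

**Corollary 4.2** (The vocabulary adds no symmetry). *Let $S$ be as in Theorem 4.1 and $d_k,d_v\le d$. Suppose that $\theta$ has $H$ heads of pairwise distinct types and that all its factors have full rank. An admissible $\theta'$ of the same architecture agrees with $\theta$ on $S^3$ if and only if it arises from $\theta$ by relabelling heads and applying*
$$(W_h^Q,W_h^K,W_h^V,W_h^O)\mapsto(W_h^QT_h,\ W_h^KT_h^{-\top},\ W_h^VA_h,\ A_h^{-1}W_h^O),$$
*with $T_h,A_h$ invertible and $T_hR=RT_h$.*

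### 4.2 The vocabulary size is asymptotically optimal

**Proposition 4.3** (Small vocabularies fail). *Let $d\ge2$ and let $S$ be any vocabulary of size $V$.*

*(a) Suppose $V\le(d-1)\lfloor\log_22H\rfloor$. In every architecture with $H$ heads and $1\le d_k,d_v\le d$, there are $\theta,\theta'$ with full-rank factors and $\mu_\theta\ne\mu_{\theta'}$ whose outputs coincide on all words over $S$, of every length.*

*(b) If $V^3<2H$, there are plain layers with $H$ heads and $\mu_\theta\neq\mu_{\theta'}$ that agree on $S^3$.*

**Corollary 4.4** (The threshold). *Let $V^*(d,H)$ be the least size of a vocabulary with the property in Theorem 4.1. If $H\to\infty$ and $H=O(\sqrt d)$, then*
$$V^*(d,H)=(1+o(1))\,d\log_2H .$$
*The same holds if only plain layers are compared, or if words of every length are allowed.*

In this range, neither designing the tokens nor lengthening the words improves on random tokens and length three, to leading order. When $d=Hd_k$, the condition reads $H=O(d_k)$. For $d=4096$ and $H=32$, every vocabulary of 24,570 tokens fails and almost every vocabulary of 147,456 tokens succeeds.

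### 4.3 Consequences for the first layer of a language model

For $\varepsilon>0$, the map $x\mapsto x/(\|x\|^2/d+\varepsilon)^{1/2}$ is a diffeomorphism onto an open ball, so preimages of null sets are null. Theorem 4.1 therefore applies, for almost every embedding table, to the first attention sublayer of a pre-norm RMSNorm model, provided that the sublayer is admissible after its gains are folded into the weights. Above $V_0$, the behaviour of this sublayer on token sequences determines its behaviour on all soft prompts. In the range of Proposition 4.3(a), two sublayers can agree on every text and still have different heads.

## 5 Limitations and Conclusion

**Limitations.** We observe the output of one layer with given token vectors, not the logits of a deep network. Biases, QK-normalization and LayerNorm are not covered. With rotary embeddings or sinks, both layers must satisfy the rank condition. The theorem concerns exact equality on almost every vocabulary: it gives no stability bound or algorithm, and it does not certify a particular floating-point embedding table. For fixed $H$ and large $d$, our bounds differ by at most $(5+o(1))d$. For $H^2\gg d\log H$ they do not match in order, and the optimal dependence on $H$ remains open.

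**Conclusion.** Exact identification of an attention layer does not need a continuum of inputs. When $H=O(\sqrt d)$, about $d\log_2H$ tokens are necessary and sufficient, and words of length three are enough.

## References

T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. What can be identified in a transformer? Under review at *ICLR*, 2027.

J. Bennett, A. Carbery, M. Christ, T. Tao. Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities. *Math. Res. Lett.* 17, 2010.

Z. Chen, J. Zheng, S. Tang, X. Dong. Full parameter extraction on multilayer transformers with discrete token-ID inputs. arXiv:2612.30743, 2026.

M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068, 2013.

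Z. Dvir, A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM J. Comput.* 36, 2007.

N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

J. Kirby. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42, 2010.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

S. Lang. *Algebra*, revised 3rd edition. Springer, 2002.

C. G. Lester, R. H. Sørensen. How many sorted projections determine any n points in k dimensions? arXiv:2611.06470, 2026.

J. Matoušek, A. Přívětivý, P. Škovroň. How many points can be reconstructed from k projections? *SIAM J. Discrete Math.* 22, 2008.

A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 2008.

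P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, N. Dym. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

V.-H. Tran et al. Equivariant neural functional networks for transformers. *ICLR*, 2025.

V.-H. Tran, V. K. Bui, V.-H. Trinh, T. Lai Ngoc, T. M. Nguyen. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.

A. Wilkie. Some local definability theory for holomorphic functions. In *Model Theory with Applications to Algebra and Analysis*, vol. 1. Cambridge University Press, 2008.

## A Proofs

Logarithms and the entropy $\operatorname{Ent}$ are in base two. We write $\operatorname{td}K$ for the transcendence degree of a field $K$ over $\mathbb Q$, and $\operatorname{td}(\xi/K)$ for that of $K(\xi)$ over $K$. Put $m=2H$. The hypothesis $V\ge V_0$ gives $(\sqrt V-2m)^2\ge d(\log m+4)+6m^2$, that is,
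$$V\ \ge\ d(\log m+4)+2m^2+4m\sqrt V. \tag{2}$$

### A.1 Proposition 3.1

Each summand of (1) is linear in $N_h$ and otherwise depends only on $\tau_h$. This proves the first claim.

An admissible head has either $M\equiv0$, where the remaining identities are trivial, or $M(\Delta)=AR^\Delta B^\top$ with $A,B$ of full column rank. For a plain head, take a rank factorization and an identity matrix $R$ of the appropriate size. The Moore–Penrose inverse is $M(\Delta)^+=(B^\top)^+R^{-\Delta}A^+$, so
$$M(\Delta+1)=M(2)M(1)^+M(\Delta),\qquad M(\Delta-1)=M(1)M(2)^+M(\Delta).$$
These formulas determine the sequence without reference to $R$. Finally, $qM(\Delta)=0$ if and only if $qA=0$. ∎

### A.2 Free vocabularies

An *exponential derivation* is a field derivation $\delta:\mathbb R\to\mathbb R$ with $\delta(e^z)=e^z\delta z$ for all $z$. We use one published result about them.

> **Fact** (Kirby, 2010, Theorem 1.1). Let $C\subset\mathbb R$. Suppose that every exponential derivation vanishing on $C$ vanishes at $z$. Then, for some $n$, the number $z$ is a coordinate of a real solution, with non-zero Jacobian determinant, of $n$ exponential-polynomial equations in $n$ unknowns with integer coefficients and parameters from $C$.

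Let $\Omega$ be the dual of the real vector space of exponential derivations. Define $\partial:\mathbb R\to\Omega$ by $(\partial z)(\delta)=\delta z$. This map is additive, obeys the Leibniz rule, and satisfies $\partial e^z=e^z\partial z$. We apply it entrywise to matrices. Call $S$ *free* if the images under $\partial$ of its $Vd$ coordinates are linearly independent.

**Lemma A.1.** *Almost every vocabulary is free.*

*Proof.* If $S$ is not free, the Fact applies to one coordinate $z$, with $C$ the set of the others. Fix the position of $z$ and the system of equations; there are countably many choices. The corresponding set of vocabularies is a projection of a locally closed set, so it is $\sigma$-compact and measurable. Non-singular solutions are isolated, so each value of the other coordinates allows only countably many $z$. By Fubini's theorem the set is null. ∎

Until the end of Appendix A.5, $S$ is free and (2) holds. For a finitely generated field $K\subset\mathbb R$, let $\Omega_K$ be the real span of $\partial K$, and write $\equiv$ for congruence modulo $\Omega_K$. Differentiating a minimal polynomial gives two facts about real numbers.

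- **(D1)** If $z$ is algebraic over $K(z_1,\dots,z_n)$, then $\partial z\in\Omega_K+\sum_i\mathbb R\,\partial z_i$.
- **(D2)** If $\partial X\notin\Omega_K$ and $z$ is algebraic over $K(X)$, then $\partial z\equiv\frac{dz}{dX}\,\partial X$. Here $X$ is transcendental over $K$ by (D1), and $d/dX$ is the unique derivation of the algebraic closure of $K(X)$ that kills $K$ and sends $X$ to $1$.

By (D1), $\dim\Omega_K\le\operatorname{td}K$. Also by (D1), the coordinates of $S$ are algebraically independent. Since $V\ge d$, the tokens span $\mathbb R^d$.

Extend a basis of $\Omega_K$ by as many of the $Vd$ coordinate differentials as possible. At most $\operatorname{td}K$ are left out. Discarding the tokens to which these belong, we fix $S_K\subset S$ with
$$|S_K|\ge V-\operatorname{td}K$$
whose coordinate differentials are independent modulo $\Omega_K$.

**Lemma A.2.** *Let $B\in\mathbb R^{r\times d}$ have independent rows, and put $J_x=\{\gamma\in\mathbb R^r:\gamma\,\partial(Bx^\top)\equiv0\}$. For every subspace $U\subset\mathbb R^r$,*
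$$\sum_{x\in S_K}\dim(J_x\cap U)\le d\dim U.$$

*Proof.* Consider the linear map
$$\bigoplus_{x\in S_K}(J_x\cap U)\to\Omega/\Omega_K,\qquad(\gamma_x)\mapsto\sum_x(\gamma_xB)\,\partial x^\top .$$
It is injective by the choice of $S_K$ and the independence of the rows of $B$. For $\gamma\in J_x$, the Leibniz rule gives $(\gamma B)\partial x^\top\equiv-(\gamma\,\partial B)x^\top$. So the image lies in the span of the $d$ entries of $\gamma\,\partial B$, with $\gamma$ running through a basis of $U$. ∎

### A.3 Isolating a line

**Lemma A.3.** *Let $(J_x)$ be finitely many subspaces of a finite-dimensional real vector space $E$. Let $t_x\ge0$ satisfy*
$$\sum_xt_x\dim(J_x\cap U)\le\dim U\quad\text{for every subspace }U\subset E. \tag{3}$$

*(a) Let $p\in E$ be a random point with finite support, and let $e_x$ be the least probability of error in guessing $p$ from $p+J_x$. Then $\sum_xt_xe_x\le\frac12\operatorname{Ent}(p)$.*

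*(b) Let $\ell\subset E$ be a random line through $0$ with finite support. Let $e_x$ be the least probability of error in guessing $\ell$ from $\ell+J_x$, where the event $\ell\subset J_x$ always counts as an error. Then $\sum_xt_xe_x\le\frac12\operatorname{Ent}(\ell)+1$.*

*Proof.* We prove both parts by induction on $\dim E$. Discard the indices with $J_x=0$, for which $e_x=0$. Condition (3) consists of finitely many distinct inequalities, and $U=J_x$ gives $t_x\le1$. The allowed $t$ therefore form a polytope. Both claims are linear in $t$, so we may take $t$ to be a vertex.

Suppose first that (3) is strict for every $U$ other than $0$ and $E$. A vertex then has at most one non-zero coordinate, and (b) is immediate. For (a), let $\pi$ be the largest probability of a value of $p$, so that $e_x\le1-\pi$. If $\pi\le\frac12$, then $\operatorname{Ent}(p)\ge\log(1/\pi)\ge2(1-\pi)$. If $\pi\ge\frac12$, then $\operatorname{Ent}(p)$ is at least the binary entropy of $\pi$, which is at least $2(1-\pi)$ by concavity.

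Otherwise, equality holds in (3) for some $U\ne0,E$. The subspaces $J_x\cap U$ of $U$ satisfy (3). So do the subspaces $(J_x+U)/U$ of $E/U$, because for $W\supset U$ their intersections with $W/U$ have dimensions $\dim(J_x\cap W)-\dim(J_x\cap U)$.

(a) First guess $p+U$ from $p+J_x+U$. If this guess is correct, we know
$$(p+U)\cap(p+J_x)=p+(J_x\cap U),$$
and we guess $p$ inside its coset using the conditional law. The union bound, the induction hypothesis in $E/U$ and in $U$, and the chain rule for entropy give the claim.

(b) We are given $\ell+J_x$. If it lies in $U+J_x$, apply to $(\ell+J_x)\cap U$ the best rule for the law conditioned on $\ell\subset U$. When $\ell\subset U$, this input equals $\ell+(J_x\cap U)$, and we err only if that rule errs.

If $\ell+J_x$ does not lie in $U+J_x$, guess $\bar\ell=(\ell+U)/U$ by the best rule for the law conditioned on $\ell\not\subset U$. That rule already counts $\ell\subset U+J_x$ as an error, so lines outside $U$ that were sent to the first branch cost nothing extra. Suppose that it succeeds. Fix in advance a generator of each possible $\bar\ell$, and let $p$ be the point of $\ell$ above it. Since $p\notin U+J_x$,
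$$(\ell+J_x)\cap(p+U)=p+(J_x\cap U).$$
We now guess $p$, and hence $\ell$, by part (a) in $U$.

By induction and the chain rule, conditionally on either of the events $\ell\subset U$ and $\ell\not\subset U$, the weighted sum of errors is at most $1$ plus half the conditional entropy of $\ell$. Averaging proves (b). ∎

A family $P$ of at most $m$ vectors of $\mathbb R^d$ is *defined over $K$* if there is a real matrix $B$ with independent rows such that each member is $\gamma B$ for a vector $\gamma$ with entries in $K$. Taking the rows of $B$ from $P$ shows that this can be arranged by adjoining at most $r(m-r)\le m^2/4$ numbers, where $r$ is the rank of $P$. Ratios of non-zero parallel members then lie in $K$.

Let $\ell$ be a line spanned by a non-zero member of $P$. A token $x$ *isolates $\ell$ in $P$* (over $K$) if
$$\partial(p\cdot x)\notin\Omega_K+\mathbb R\,\partial(p'\cdot x)$$
for all non-zero $p\in P\cap\ell$ and all $p'\in(P\setminus\ell)\cup\{0\}$.

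**Lemma A.4.** *Let $P$ be a family of at most $m$ vectors, not all zero, defined over $K$. Some line is isolated in $P$ by all but at most $d(\log m+2)$ tokens of $S_K$.*

*Proof.* Identify $p=\gamma B$ with $\gamma$. Since $\gamma$ has entries in $K$, we have $\partial(p\cdot x)\equiv\gamma\,\partial(Bx^\top)$. Hence, if $x$ does not isolate $\ell$, then either $\ell\subset J_x$, or $\ell+J_x=\ell'+J_x$ for another line $\ell'$ of $P$.

Choose $\ell$ uniformly among the distinct lines of $P$. A guessing rule is correct on at most one of any set of lines with the same value of $\ell+J_x$. So the probability that $x$ does not isolate $\ell$ is at most $2e_x$. By Lemma A.2, Lemma A.3(b) applies with $t_x=1/d$. The expected number of non-isolating tokens is therefore at most $d(\log m+2)$. ∎

### A.4 One query token

Consider at most $m$ pairwise distinct triples $(a_g,b_g,c_g)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Assume that $a_g=0$ if and only if $b_g=0$, and that some $a_g$ is non-zero. Attach to each triple a non-zero pair $(\beta_g,v_g)\in\mathbb R\times\mathbb R^d$. For tokens $x,y$, put
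$$X_g=e^{a_g\cdot x-c_g},\qquad Y_g=e^{b_g\cdot y-c_g},$$
$$F(x,y)=\sum_g\frac{\beta_g+X_g\,(v_g\cdot x)+Y_g\,(v_g\cdot y)}{1+X_g+Y_g}. \tag{4}$$
Let $\xi_x=(X_g,\,v_g\cdot x)_g$ and $\eta_y=(Y_g,\,v_g\cdot y)_g$. Each is a tuple of at most $2m$ real numbers.

Let $K_0$ be generated by the coefficients needed to define the two families $(a_g)$ and $(b_g)$, by all $c_g$ and $\beta_g$, and by the ratio $\rho_g$ whenever $a_g\neq0$ and $v_g=\rho_ga_g$. Since $m\ge2$,
$$\operatorname{td}K_0\le m^2/2+3m\le2m^2.$$

**Lemma A.5.** *Let $K\supset K_0$ be a finitely generated subfield of $\mathbb R$, and let $a_h\ne0$. Suppose that $x,y\in S$ satisfy:*

1. *$x$ isolates $\mathbb Ra_h$ in the family $(a_g)$;*
2. *$y$ isolates $\mathbb Rb_h$ in the family $(b_g:0\ne a_g\in\mathbb Ra_h)$;*
3. *$v_h=0$, or $v_h\cdot x$ is transcendental over $K(X_h)$;*
4. *$\operatorname{td}(\xi_x/K(\eta_y))=\operatorname{td}(\xi_x/K)$.*

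*Then $F(x,y)\ne0$.*

*Proof.* Write $X=X_h$ and $Y=Y_h$. For all $g$ we have $\partial X_g\equiv X_g\,\partial(a_g\cdot x)$, and similarly for $Y_g$. By conditions 1 and 2, $\partial X,\partial Y\notin\Omega_K$. So each of $X,Y$ is transcendental over $K$.

*The embedding.* Let $k$ be the algebraic closure of $K$ in $\mathbb C$, and put $L_1=k(\xi_x)$ and $L_2=k(\eta_y)$. By condition 4, these fields are algebraically independent over $k$. Since $k$ is algebraically closed, they are linearly disjoint over $k$ (Lang, 2002, Chapter VIII, §4). The ring they generate is thus $L_1\otimes_kL_2$.

Complete $Y$ to a transcendence basis $Y,z_1,\dots,z_n$ of $L_2/k$. As $L_1$ is countable, we can choose $z_1',\dots,z_n'\in\mathbb C$ algebraically independent over $L_1$. The assignment $Y\mapsto-1-X$, $z_i\mapsto z_i'$ extends to a $k$-embedding $\sigma:L_2\to\mathbb C$. Its image is algebraic over $k(X,z_1',\dots,z_n')$. By the choice of the $z_i'$,
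$$\text{every element of }L_1\cap\sigma(L_2)\text{ is algebraic over }k(X). \tag{5}$$

Suppose that $F(x,y)=0$. Clear the denominators in (4) and apply the ring homomorphism $L_1\otimes_kL_2\to\mathbb C$ given by $u\otimes w\mapsto u\,\sigma(w)$. It kills $1+X+Y$, so only term $h$ remains:
$$\Big(\beta_h+X(v_h\cdot x)+\sigma\big(Y(v_h\cdot y)\big)\Big)\prod_{g\ne h}\big(1+X_g+\sigma(Y_g)\big)=0 .$$
We show that no factor vanishes.

*The numerator.* If $v_h=0$, the first factor is $\beta_h\ne0$. Otherwise its vanishing would put $X(v_h\cdot x)$ in $L_1\cap\sigma(L_2)$, and (5) would contradict condition 3.

*The other denominators.* Suppose that $\sigma(Y_g)=-1-X_g$ for some $g\ne h$. If one of $X_g,Y_g$ lies in $k$, then both do, and $Y_g=-1-X_g$. This is impossible because both are positive. So both are transcendental over $k$.

By (5), $X_g$ is algebraic over $K(X)$. Since $\sigma(k(Y))=k(X)$, also $Y_g$ is algebraic over $K(Y)$. By the exchange property, $X$ is algebraic over $K(X_g)$ and $Y$ over $K(Y_g)$.

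Now (D1) and condition 1 give $a_g=\lambda a_h$ with $\lambda\ne0$. Hence $b_g$ belongs to the family in condition 2, and in the same way $b_g=\nu b_h$ with $\nu\ne0$. Both ratios lie in $K$. Thus $\partial X_g/X_g\equiv\lambda\,\partial X/X$ and $\partial Y_g/Y_g\equiv\nu\,\partial Y/Y$, and (D2) yields
$$\frac{dX_g}{dX}=\lambda\frac{X_g}{X},\qquad\frac{dY_g}{dY}=\nu\frac{Y_g}{Y}. \tag{6}$$
On $k(Y,Y_g)$, the embedding $\sigma$ carries $d/dY$ to $-d/dX$. It turns the second equation into
$$\frac{dX_g}{dX}=\nu\,\frac{1+X_g}{1+X}.$$
Comparing this with the first equation gives
$$X_g=\frac{\nu X}{\Lambda},\qquad\Lambda=\lambda+(\lambda-\nu)X .$$
The logarithmic derivative of this expression is $\lambda/(X\Lambda)$, while by (6) it is $\lambda/X$. So $\Lambda=1$. As $X$ is transcendental over $K$, we get $\lambda=\nu=1$ and $X_g=X$. Then $(a_g,b_g,c_g)=(a_h,b_h,c_h)$, a contradiction. ∎

**Lemma A.6.** *There are $x,y\in S$ with $F(x,y)\ne0$.*

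*Proof.* Suppose that $F$ vanishes on $S\times S$. Put
$$\Phi(K)=\sum_{x\in S}\operatorname{td}(\xi_x/K).$$
For every integer $t\ge0$ we construct a finitely generated field $K_t$, with $K_0\subset K_t\subset\mathbb R$, such that
$$\operatorname{td}K_t\le2m^2+2mt,\qquad\Phi(K_t)\le2mV-2mt\sqrt V. \tag{7}$$
This contradicts $\Phi\ge0$ once $t>\sqrt V$. The field $K_0$ satisfies (7).

Let $K=K_t$ satisfy (7). Then $t\le\sqrt V$, so by (2),
$$|S_K|\ge V-2m^2-2m\sqrt V\ge d(\log m+4)+2m\sqrt V. \tag{8}$$
Apply Lemma A.4 to $(a_g)$ to obtain a line $\ell$. Apply it again to the family $(b_g:0\ne a_g\in\ell)$, whose members are non-zero. Choose an index $h$ of this family with $b_h$ on the resulting line. By (8), some $y\in S_K$ satisfies condition 2 of Lemma A.5. Condition 1 holds for all but at most $d(\log m+2)$ tokens $x\in S_K$.

Among the tokens of $S_K$ satisfying condition 1, at most $2d$ violate condition 3. This is trivial if $v_h=0$. There are two other cases.

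- If $a_h,v_h$ are independent, let $B$ have these two rows. By (D1), a violation at $x$ gives $J_x\ne0$. Lemma A.2 with $U=\mathbb R^2$ allows at most $2d$ such tokens.
- If $v_h=\rho a_h$ with $\rho\ne0$, then $\rho\in K$, and $u=v_h\cdot x$ satisfies $\partial u\equiv\rho\,\partial X_h/X_h$. If $u$ were algebraic of degree $n$ over $K(X_h)$, then (D2) would give $du/dX_h=\rho/X_h$. The trace of $u$ would be a rational function of $X_h$ with derivative $n\rho/X_h$. The derivative of a rational function has no simple pole, so there is no violation.

By (8), at least $2m\sqrt V$ tokens $x$ satisfy conditions 1 and 3. Since $F(x,y)=0$, Lemma A.5 shows that each of them violates condition 4. Put $K_{t+1}=K(\eta_y)$. The terms of $\Phi$ belonging to these tokens each drop by at least one, and no term increases. The transcendence degree of the field grows by at most $2m$. So (7) holds for $t+1$. ∎

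### A.5 Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* By Lemma A.1, it suffices to treat a free vocabulary, and freeness does not involve the weights. Proposition 3.1 gives (iii)⇒(ii), and (ii)⇒(i) is trivial.

Assume (i), and suppose that $D=\mu_\theta-\mu_{\theta'}\ne0$. Choose an output coordinate $j$ such that some $D(\tau)$ has a non-zero $j$-th column. Write that column of $D(\tau)$ as a row $v_\tau$, and let $\mathcal T=\{\tau:v_\tau\ne0\}$. Then $1\le|\mathcal T|\le m$.

On the word $(x,y,q)$, coordinate $j$ of the difference of the last outputs is a sum of the form (4) over $\tau=(M,s)\in\mathcal T$, with
$$a_\tau=qM(2),\qquad b_\tau=qM(1),$$
$$e^{c_\tau}=e^s+e^{qM(0)q^\top},\qquad\beta_\tau=e^{qM(0)q^\top-c_\tau}\,(v_\tau\cdot q).$$

Suppose that every type in $\mathcal T$ has $M\equiv0$. By admissibility, $\mathcal T$ consists of the single type $(0,-\infty)$. The words $(q,q,q)$ then give $v_\tau\cdot q=0$ for all $q\in S$. This is impossible because $S$ spans $\mathbb R^d$.

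Otherwise, by Proposition 3.1, we can choose $w_1,w_2\in\mathbb R^d$ such that
$$M\mapsto p_M=w_1M(1)^\top+w_2M(2)^\top$$
is injective on the sequences occurring in $\mathcal T$ together with the zero sequence. Let $P$ be the set of the $p_M$ with $M$ occurring in $\mathcal T$. It is defined over a finitely generated field of transcendence degree at most $m^2/4$. By (2) and Lemma A.4, some $q\in S$ isolates a line $\mathbb Rp_M$ in $P$.

In particular, $p_M\cdot q\ne0$, and $p_M\cdot q\ne p'\cdot q$ for every $p'\in P$ off this line. The second inequality also holds for $p'\ne p_M$ on the line, because $p_M\cdot q\ne0$.

Fix this $q$ and a type $\tau=(M,s)\in\mathcal T$. Since $p_M\cdot q=b_\tau\cdot w_1+a_\tau\cdot w_2$, the pair $(a_\tau,b_\tau)$ is non-zero and differs from the pair of every type in $\mathcal T$ with another sequence $M'$. A type with the same $M$ and another sink logit has a different value of $c$. So no other type in $\mathcal T$ has the triple of $\tau$.

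Merge the terms with equal triples, and delete those whose merged pair $(\beta,v)$ is zero. The term of $\tau$ survives. By Proposition 3.1, the resulting family meets all assumptions of Appendix A.4. Lemma A.6 gives $x,y\in S$ for which the outputs on $(x,y,q)$ differ, contradicting (i). ∎

*Proof of Corollary 4.2.* The listed transformations preserve $\mu_\theta$. Conversely, agreement on $S^3$ gives $\mu_{\theta'}=\mu_\theta$. This measure has $H$ atoms, so after relabelling we have $\tau'_h=\tau_h$ and $N'_h=N_h$ for every $h$.

If $AB^\top=A'B'^\top$ for $d\times r$ matrices with $A,B$ of rank $r$, then $A'=AT$ and $B'=BT^{-\top}$ for an invertible $T$ (Anonymous, 2027, Lemma A.2). Applying this to $N_h$ and to $M_h(0)$ gives $A_h$ and $T_h$. The equality $M'_h(1)=M_h(1)$ then reads $T_hRT_h^{-1}=R$. ∎

### A.6 Proposition 4.3 and Corollary 4.4

*Proof of Proposition 4.3.* (a) We follow the cube construction of Matoušek et al. (2008) and Dym et al. (2025). Let $r=\lfloor\log2H\rfloor$, and split $S$ into sets $S_1,\dots,S_r$ of at most $d-1$ tokens each. Choose a non-zero $u_i$ orthogonal to $S_i$, and scale these vectors so that their $2^r$ subset sums are distinct.

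Fix a head with full-rank factors and a non-zero $w\in\mathbb R^{d_k}$. For $I\subset\{1,\dots,r\}$, let head $I$ be a copy of it with query factor
$$W_I^Q=W^Q+\Big(\sum_{i\in I}u_i\Big)^{\!\top}w .$$
After a common rescaling of the $u_i$, all these factors have full rank. The heads have distinct types. Give $\theta$ the heads with $|I|$ even and $\theta'$ those with $|I|$ odd. Add the same $H-2^{r-1}$ full-rank heads to both. Then $\mu_\theta\ne\mu_{\theta'}$.

If the token at some position is $q\in S_i$, then $I\mapsto I\mathbin\triangle\{i\}$ matches the even heads with the odd heads and preserves $qW_I^Q$. Matched heads have the same output at that position, whatever the rest of the word.

(b) Take $2H$ plain heads with distinct forms of rank one and maps $z_hN$, where $N$ is a fixed matrix of rank one. All their outputs lie on one line. So the vanishing of their sum on $S^3$ amounts to at most $V^3<2H$ homogeneous linear equations in $z$. Choose a non-zero solution. Put the first $H$ heads in $\theta$, and put the others, with their maps negated, in $\theta'$. ∎

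*Proof of Corollary 4.4.* In each variant, Theorem 4.1 and Proposition 4.3(a) give
$$(d-1)\log H\le V^*(d,H)\le\lceil V_0(d,H)\rceil .$$
If $H\to\infty$ with $H^2=O(d)$, then $d\to\infty$ and $V_0=d\log H+O(d\sqrt{\log H})$. ∎
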